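# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR WEIGHTED MEANS OF KIEFER–WOLFOWITZ PROCEDURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dippon and Renz proved that weighted means of an almost surely convergent Kiefer–Wolfowitz procedure with slowly decreasing step lengths are asymptotically normal. Their theorem assumes local smoothness, a positive definite Hessian at the minimizer, and observation errors that have summable correlations and obey an invariance principle. We give a short, self-contained proof of this theorem, and of its companion for simultaneous perturbation gradient estimates with conditionally centered errors. The procedure is compared with a linear recursion, and the weighted sum of the distances between the two is bounded path by path by telescoping. No convergence rate or moment bound for the iterates is needed.

**Key words.** stochastic approximation, Kiefer–Wolfowitz procedure, weighted averaging, central limit theorem, correlated errors, simultaneous perturbation

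**AMS subject classifications.** Primary, 62L20; Secondary, 60F05

## 1. Introduction.

Suppose that a function $f:\mathbb R^d\to\mathbb R$ can be observed only with error and that its minimizer $\vartheta$ is sought. Procedures of Kiefer–Wolfowitz type [8] have the form

$$X_{n+1}=X_n-a_nY_n, \tag{1.1}$$

where $Y_n$ approximates $\nabla f(X_n)$ by differences of observations taken near $X_n$. Fabian [6] used differences of higher order to profit from the smoothness of $f$, and Spall [15] used differences in a random direction to save observations. Dippon and Renz [5] combined both estimates with the averaging idea of Ruppert [14] and Polyak [12]. They studied the *weighted means*

$$\widetilde X_{n,\delta}=\frac{1+\delta}{n^{1+\delta}}\sum_{k=1}^n k^\delta X_k \tag{1.2}$$

for $f$ smooth of order $p$ at $\vartheta$, with a positive definite Hessian. Assuming $X_n\to\vartheta$ a.s., and under the conditions on weights, steps and errors recalled in sections 3 and 4, they showed that $n^{(1-1/p)/2}(\widetilde X_{n,\delta}-\vartheta)$ is asymptotically normal.

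Their main result, [5, Theorem 3.2], allows errors that are not martingale differences and have only two moments. Its proof first establishes a convergence rate for $X_n$, and then applies an invariance principle for recursions with random matrix coefficients. Both tools are quoted from the separate paper [4]. Other work on averaging, such as [2], [9], [10], [13], also passes through a rate for the iterates, and treats martingale difference errors.

The purpose of this note is to prove the theorem without such a rate. Let $L_n$ follow the linearized recursion, driven by the same errors, and put $D_n=X_n-\vartheta-L_n$. The second moment of $L_n$ is easy to bound, because $L_n$ is an affine function of the errors with nonrandom coefficients. On almost every path the nonlinearity is eventually dominated by the linear contraction, and a telescoping sum gives

$$\sum_{k\le n}k^\delta\|D_k\|\le \Gamma+C\sum_{k\le n}k^\delta\|L_k\|^{1+\tau}+\text{a negligible nonrandom term}.$$

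Here $\tau\in(0,1]$ is a smoothness exponent and $\Gamma$ is a finite random variable that does not depend on $n$. The sum on the right is negligible in expectation, and $\Gamma$ disappears on normalization. So only the linear recursion remains to be treated.

Theorems 3.1 and 4.1 below contain Theorems 3.2 and 4.2 of [5], with the full ranges of smoothness, step lengths and weights. Section 5 compares the method with earlier ones and credits its ingredients. Section 6 reduces both theorems to Lemma 7.1, which is proved in the appendix. Beyond elementary analysis and probability, the only outside result used is the martingale invariance principle, and it is needed only for Theorem 4.1.

## 2. Notations.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $^*$ for transposition, and $e_1,\dots,e_d$ for the unit vectors. As in [5], derivatives are total derivatives. The $l$th derivative of $f$ at $x$, evaluated at $(z,\dots,z)$, is $f^{(l)}(x)[z]$, and $\partial_i=\partial/\partial x_i$. The letter $C$ denotes nonrandom constants, and $o_P(1)$ denotes a sequence tending to zero in probability.

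Given an integer $p\ge2$, a number $c>0$ and a weight parameter $\delta$, put

$$\gamma=\frac1{2p},\qquad c_n=cn^{-\gamma},\qquad r_n=n^{\gamma-1/2},\qquad \kappa=\delta+\gamma+\frac12 .$$

Then $c_n^{p-1}=c^{p-1}r_n$ and $n^\delta r_n=n^{\kappa-1}$. Throughout, $U_n=X_n-\vartheta$.

A sequence $(V_n)$ of random vectors is called *quasi-orthogonal* if there is a constant $C$ such that

$$E\Big\|\sum_{k=1}^nM_kV_k\Big\|^2\le C\sum_{k=1}^n\|M_k\|^2 \tag{2.1}$$

for all $n$ and all nonrandom $d\times d$ matrices $M_k$. It has a *Brownian limit with covariance* $\Sigma$ if the finite-dimensional distributions of $n^{-1/2}\sum_{k\le nt}V_k$, $t\in[0,1]$, converge to those of a centered Brownian motion whose covariance matrix at time $1$ is $\Sigma$.

## 3. Weighted means with a gradient estimate of higher order.

Fix $0<u_1<\dots<u_m\le1$ and real numbers $v_1,\dots,v_m$ with

$$\sum_{j=1}^m v_ju_j=\frac12,\qquad \sum_{j=1}^m v_ju_j^l=0\quad\text{for odd } l \text{ with } 3\le l\le 2m-1. \tag{3.1}$$

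The gradient estimate is

$$Y_n=\frac1{c_n}\Big(\sum_{j=1}^m v_j\big\{f(X_n+c_nu_je_i)-f(X_n-c_nu_je_i)\big\}\Big)_{i=1,\dots,d}-\frac{W_n}{c_n}, \tag{3.2}$$

where $W_n\in\mathbb R^d$ is the corresponding linear combination of the observation errors. We use the following conditions.

**(A)** The function $f$ is differentiable and $\nabla f(\vartheta)=0$. The Hessian $A$ of $f$ at $\vartheta$ exists and is positive definite.

**(B)** If $p=2$, there are $K_1$ and $\tau\in(0,1]$ with $\|\nabla f(\vartheta+x)-Ax\|\le K_1\|x\|^{1+\tau}$ for small $x$. If $p\ge3$, then $f$ is $p-1$ times differentiable near $\vartheta$ and $p$ times differentiable at $\vartheta$, and we set $\tau=1$.

**(C)** Either $m=\lceil p/2\rceil$, or $p$ is odd and $m=(p-1)/2$.

**(D)** We have $\sup_nE\|W_n\|^2<\infty$, and there are $\varrho_l\ge0$ with $\sum_{l\ge0}\varrho_l<\infty$ such that

$$\|EW_kW_n^*\|\le\varrho_{n-k}\big(E\|W_k\|^2E\|W_n\|^2\big)^{1/2}\qquad(k\le n).$$

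**THEOREM 3.1.** *Let $a>0$. Take $a_n=(a\ln n)/n$ if $p=2$, and $a_n=an^{-\alpha}$ with $1/2+1/(2p)<\alpha<1$ if $p\ge3$. Let $(X_n)$ be given by* (1.1) *and* (3.2). *Suppose that* (A)–(D) *hold, that $(W_n)$ has a Brownian limit with covariance $S$, and that $X_n\to\vartheta$ a.s. Then, for every $\delta>-(p+1)/(2p)$,*

$$n^{\frac12(1-\frac1p)}\big(\widetilde X_{n,\delta}-\vartheta\big)\xrightarrow{\mathcal D}N\Big(\frac{2p(1+\delta)}{p+1+2p\delta}\,c^{p-1}A^{-1}b,\ \frac{p(1+\delta)^2}{p+1+2p\delta}\,c^{-2}A^{-1}SA^{-1}\Big),$$

*where*

$$b_i=-\frac{1+(-1)^{p+1}}{p!}\,\partial_i^pf(\vartheta)\sum_{j=1}^mv_ju_j^p\qquad(i=1,\dots,d).$$

*If $m=\lceil p/2\rceil$, then $b=0$.*

**REMARK 3.2.** In [5] the interpolated partial sums of $(W_n)$ are assumed to converge weakly in $C([0,1],\mathbb R^d)$. This implies a Brownian limit in the sense of section 2, since the interpolation term is $O(n^{-1/2})$ in $L^2$. That paper also assumes a local Lipschitz condition on the gradient when $p=2$, and on the Hessian when $p\ge3$. These two conditions, (B1b) and (B2c) there, are not needed here.

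## 4. Weighted means with the simultaneous perturbation gradient estimate.

In this section $p=3$, so that $c_n=cn^{-1/6}$. Let $\Delta_n$ be a random vector, and let $\Delta_n^{-1}$ be the vector of the reciprocals of its components $\Delta_n^{(i)}$. Spall's estimate is

$$Y_n=\frac{f(X_n+c_n\Delta_n)-f(X_n-c_n\Delta_n)-W_n}{2c_n}\,\Delta_n^{-1}, \tag{4.1}$$

where the scalar $W_n$ is the difference of two observation errors. Let $\mathcal G_n$ be generated by $X_1,\dots,X_n,\Delta_1,\dots,\Delta_{n-1}$, and let $\mathcal F_n$ be generated by $\mathcal G_n$ and $\Delta_n$.

**(E)** The vector $\Delta_n$ is independent of $\mathcal G_n$. Its components are independent, identically distributed and symmetric, and their moduli lie in a fixed compact subset of $(0,\infty)$. The moments $\xi^2=E|\Delta_n^{(i)}|^2$ and $\rho^2=E|\Delta_n^{(i)}|^{-2}$ do not depend on $n$.

**(F)** $E(W_n\mid\mathcal F_n)=0$ a.s.

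**(G)** Almost surely, $E(W_n^2\mid\mathcal F_n)$ is finite and tends to a constant $\sigma^2$. For each $\theta>0$, $E(W_n^21_{[W_n^2\ge\theta n]}\mid\mathcal F_n)\to0$ a.s.

**THEOREM 4.1.** *Let $a_n=an^{-\alpha}$ with $a>0$ and $2/3<\alpha<1$, and let $(X_n)$ be given by* (1.1) *and* (4.1). *Suppose that* (A), (B) *with $p=3$, and* (E)–(G) *hold, and that $X_n\to\vartheta$ a.s. Then, for every $\delta>-2/3$,*

$$n^{1/3}\big(\widetilde X_{n,\delta}-\vartheta\big)\xrightarrow{\mathcal D}N\Big(\frac{1+\delta}{2/3+\delta}\,c^2A^{-1}b,\ \frac{(1+\delta)^2}{4/3+2\delta}\,c^{-2}A^{-1}SA^{-1}\Big),$$

*where*

$$S=\frac{\sigma^2\rho^2}4I,\qquad b_i=-\frac{\xi^2}6\Big(\partial_i^3f(\vartheta)+3\sum_{j\ne i}\partial_i\partial_j^2f(\vartheta)\Big).$$

## 5. Comparison with earlier proofs and further comments.

In [5] the nonlinearity is written as a random coefficient matrix $A_n$. One quoted result gives a rate for $X_n$ in $L^2$, outside events of small probability. This rate is converted into a rate for $A_n-A$, which a second quoted result requires. For $p=2$ the two results are applied to two different expansions of the gradient estimate.

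Here the coefficient matrix is constant, and one Taylor estimate serves all $p$ and both gradient estimates. The two quoted results are replaced by Lemma 7.1, whose proof consists of an induction, a summation by parts, a telescoping sum and an approximation by step functions. The machinery of [4] does yield more, namely functional limit theorems and nonsymmetric matrices $A$. We do not reprove those extensions, nor the sufficient conditions for $X_n\to\vartheta$ given in [5].

Comparison with a linear recursion goes back at least to Polyak and Juditsky [13], who control the nonlinear term by second moments of stopped iterates. Localized $L^2$ bounds for the iterates play the same role in Dereich and Kassing [2], and Li, Liang, and Zhang [9] take such moment bounds as a hypothesis. For randomized gradient estimates see also Dippon [3], and for general weights see Wei, Zhu, and Wu [16].

The closest method is that of Pelletier [11] and Mokkadem and Pelletier [10]. They also split the iterate into a linear part and a remainder that is studied path by path, and we borrow this splitting. In [10] the linear part is first bounded almost surely, within a logarithmic factor of its $L^2$ order. An almost sure rate for the remainder is then deduced. This uses martingale difference errors with a conditional moment of order greater than two.

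Under the hypotheses of Theorem 3.1 that almost sure bound can fail. Let $a_n=an^{-\alpha}$, and let the $W_n$ be i.i.d. and centered, with finite variance but no higher moment. For $\alpha/2<\beta<1/2$, the Borel–Cantelli lemma gives $\|W_n\|>n^\beta$ infinitely often. At those times the single increment $a_nW_n/c_n$ exceeds the $L^2$ order $n^\gamma\sqrt{a_n}$ by a power of $n$. Estimating only the weighted sum of the remainders, as in (7.8), makes almost sure rates unnecessary for both parts.

This summed estimate is the main simplification. The other devices are standard: the induction in the first step of section 7 is a form of Chung's lemma [1], summation by parts is customary in the analysis of averaging, and the passage from (D) to (2.1) is Schur's test.

The step lengths enter the proof of Theorem 3.1 only through (7.1). Hence the theorem also holds with $a_n=(a\ln n)/n$ for every $p$. For $p=2$ it also holds with $a_n=an^{-\alpha}$ whenever $1/2+1/(2+2\tau)<\alpha<1$.

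## 6. Proofs.

Let $Q$ be the Taylor polynomial of order $p$ of $x\mapsto f(\vartheta+x)$ at $0$. Then $\nabla Q(x)=Ax+O(\|x\|^2)$, and $Q^{(p)}(x)=f^{(p)}(\vartheta)$ for all $x$.

**LEMMA 6.1.** *Assume* (A) *and* (B), *and fix $\zeta>0$. For $\|z\|\le\zeta$ and all sufficiently small $x$ and $h>0$,*

$$\Big|\frac{f(\vartheta+x+hz)-f(\vartheta+x-hz)}{2h}-\sum_{l\le p,\ l\text{ odd}}\frac{h^{l-1}}{l!}\,Q^{(l)}(x)[z]\Big|\le C\|x\|^{1+\tau}+o(h^{p-1}),$$

*where the last term depends on neither $x$ nor $z$.*

*Proof.* Put $\phi(y)=f(\vartheta+y)-Q(y)$ and $\omega(s)=\sup_{\|y\|\le s}\|\nabla\phi(y)\|$. As $s\to0$,

$$\omega(s)=O(s^{1+\tau})\qquad\text{and}\qquad\omega(s)=o(s^{p-1}).$$

For $p=2$ this follows directly from (B). For $p\ge3$ it follows from Taylor's theorem with Peano's remainder, applied to $\nabla f$.

The sum over $l$ is exactly the symmetric difference quotient of $Q$. So the left-hand side equals $|\phi(x+hz)-\phi(x-hz)|/(2h)$. By the mean value theorem this is at most

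$$\zeta\,\omega(\|x\|+\zeta h)\le\zeta\,\omega(2\|x\|)+\zeta\,\omega(2\zeta h).\qquad\square$$

*Proof of Theorem* 3.1. We check the hypotheses of Lemma 7.1.

*First step: The recursion.* Apply Lemma 6.1 with $x=U_n$, $h=c_n$ and $z=u_je_i$, multiply by $2v_j$, and sum over $j$. By (3.1) the term $l=1$ gives $\partial_iQ(U_n)$. The odd terms with $1<l<p$ vanish, because (C) implies $l\le2m-1$ for them. If $p$ is odd, the term $l=p$ gives $-c_n^{p-1}b_i$. If $p$ is even, there is no such term and $b=0$. Hence

$$Y_n=AU_n-c^{p-1}r_nb-c^{-1}n^\gamma W_n-R_n,$$

where $R_n$ satisfies (7.3), since $U_n\to0$ a.s. Thus (7.2) holds with $V_n=W_n/c$ and $T=c^{p-1}b$. If $m=\lceil p/2\rceil$ and $p$ is odd, then $p=2m-1$, so $b=0$ by (3.1).

*Second step: The errors and the step lengths.* By (D), for nonrandom matrices $M_j,M_k$,

$$|E\langle M_jW_j,M_kW_k\rangle|=|\operatorname{tr}(M_jE(W_jW_k^*)M_k^*)|\le C\varrho_{|j-k|}\big(\|M_j\|^2+\|M_k\|^2\big).$$

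Summing over $j$ and $k$ shows that $(V_n)$ is quasi-orthogonal. By hypothesis it has a Brownian limit with covariance $c^{-2}S$.

The first two conditions in (7.1) are clear. For $p\ge3$ the third reads $n^{2\gamma-\alpha}=o(n^{\gamma-1/2})$, which is the assumption $\alpha>1/2+\gamma$. For $p=2$ it holds because $s_n=r_n\sqrt{a\ln n}$. Finally, $\kappa=(p+1+2p\delta)/(2p)>0$. Lemma 7.1 now gives the assertion. $\square$

*Proof of Theorem* 4.1. Here $\tau=1$ and $\kappa=2/3+\delta$, and (7.1) holds as above.

*First step: The recursion.* Define

$$\Xi_n=\Big(\langle AU_n,\Delta_n\rangle+\frac{c_n^2}6f^{(3)}(\vartheta)[\Delta_n]\Big)\Delta_n^{-1}-AU_n+c_n^2b .$$

Lemma 6.1 with $z=\Delta_n$ gives

$$Y_n=AU_n-c^2r_nb+\Xi_n-\frac{n^\gamma}{2c}W_n\Delta_n^{-1}-R_n',$$

where $R_n'$ satisfies (7.3).

By (E), $E(\Delta_n^{(j)}/\Delta_n^{(i)})$ is $1$ for $j=i$ and $0$ otherwise. Likewise, $E(\Delta_n^{(j)}\Delta_n^{(k)}\Delta_n^{(l)}/\Delta_n^{(i)})$ is $\xi^2$ if one of $j,k,l$ equals $i$ and the other two coincide, and is $0$ otherwise. Therefore

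$$E(\Xi_n\mid\mathcal G_n)=0,\qquad \|\Xi_n\|\le C(\|U_n\|+c_n^2).$$

Now put

$$V_n'=\frac{1}{2c}W_n\Delta_n^{-1}\,1_{[E(W_n^2\mid\mathcal F_n)\le\sigma^2+1]},\qquad V_n''=-n^{-\gamma}\,\Xi_n1_{[\|U_n\|\le1]},\qquad V_n=V_n'+V_n''.$$

Almost surely both indicators equal $1$ for all large $n$. So if $R_n$ is defined by (7.2) with $T=c^2b$, then eventually $R_n=R_n'$, and (7.3) holds.

*Second step: The errors.* We have $\mathcal G_n\subset\mathcal F_n\subset\mathcal G_{n+1}$. Solving (1.1) and (4.1) for $W_n$ shows that $W_n$ is $\mathcal G_{n+1}$-measurable. Hence $V_n'$ and $V_n''$ are $\mathcal G_{n+1}$-measurable, and

$$E(V_n'\mid\mathcal F_n)=0,\qquad E(V_n''\mid\mathcal G_n)=0,\qquad E\|V_n'\|^2\le C,\qquad\|V_n''\|\le Cn^{-\gamma}.$$

Thus $(V_n)$ is a martingale difference sequence bounded in $L^2$, and (2.1) follows. Also $n^{-1/2}\sum_{k\le nt}V_k''\to0$ in $L^2$. It remains to find the Brownian limit of $(V_n')$.

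We use the martingale invariance principle [7, Theorem VIII.3.33]. It states that square integrable martingale differences $V_k'$, with $V_k'$ measurable for $\mathcal F_{k+1}$ and centered given $\mathcal F_k$, have a Brownian limit with nonrandom covariance $\Sigma$ if

$$\frac1n\sum_{k\le n}E(V_k'V_k'^*\mid\mathcal F_k)\to\Sigma,\qquad\frac1n\sum_{k\le n}E\big(\|V_k'\|^21_{[\|V_k'\|^2\ge\theta n]}\mid\mathcal F_k\big)\to0$$

in probability, for every $\theta>0$.

By (G), $E(V_k'V_k'^*\mid\mathcal F_k)=(4c^2)^{-1}(\sigma^2+o(1))\Delta_k^{-1}(\Delta_k^{-1})^*$ a.s. The matrices $\Delta_k^{-1}(\Delta_k^{-1})^*$ are independent and uniformly bounded, with mean $\rho^2I$. The law of large numbers gives the first condition with $\Sigma=c^{-2}S$. In the second condition the $k$th summand is at most $CE(W_k^21_{[W_k^2\ge\theta k/C]}\mid\mathcal F_k)$. This is finite and tends to zero a.s. by (G), and so do its arithmetic means. Lemma 7.1 completes the proof. $\square$

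## 7. Appendix: Weighted means of a perturbed linear recursion.

Let $\tau\in(0,1]$ and $s_n=n^\gamma\sqrt{a_n}$. We consider step lengths, positive for $n\ge2$, such that

$$na_n\to\infty,\qquad \frac{a_{n+1}}{a_n}=1+O\Big(\frac1n\Big),\qquad s_n^{1+\tau}=o(r_n). \tag{7.1}$$

**LEMMA 7.1.** *Assume* (7.1) *and $\kappa>0$. Let $A$ be symmetric and positive definite, and let $T\in\mathbb R^d$. Suppose that $U_n=X_n-\vartheta$ tends to zero a.s. and satisfies*

$$U_{n+1}=(I-a_nA)U_n+a_n\big(n^\gamma V_n+r_nT+R_n\big), \tag{7.2}$$

*where $(V_n)$ is quasi-orthogonal and has a Brownian limit with covariance $\Sigma$. Suppose also that, for some nonrandom $K$ and $\varepsilon_n\to0$, almost surely*

$$\|R_n\|\le K\|U_n\|^{1+\tau}+\varepsilon_nr_n\qquad\text{for all large } n. \tag{7.3}$$

*Then*

$$r_n^{-1}\big(\widetilde X_{n,\delta}-\vartheta\big)\xrightarrow{\mathcal D}N\Big(\frac{1+\delta}{\kappa}A^{-1}T,\ \frac{(1+\delta)^2}{2\kappa}A^{-1}\Sigma A^{-1}\Big).$$

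*Proof.* Let $\lambda>0$ be the smallest eigenvalue of $A$, and put $q_n=n^\delta/a_n$. By (7.1), $a_n\to0$, $1/n=o(a_n)$ and $r_n=o(s_n)$. Moreover,

$$s_{n+1}/s_n=1+O(1/n),\qquad q_n-q_{n-1}=O(q_n/n)=o(n^\delta).$$

We may therefore fix $N\ge3$ such that, for $n\ge N$,

$$0\le\|I-a_nA\|=1-\lambda a_n,\qquad s_{n+1}^2\ge\Big(1-\frac\lambda2a_n\Big)s_n^2,\qquad q_n\le q_{n-1}+\frac\lambda4n^\delta. \tag{7.4}$$

Since $\kappa>0$, we have $\sum_{k\le n}k^{\kappa-1}\sim n^\kappa/\kappa$. In particular, terms that are $o(k^{\kappa-1})$ have partial sums that are $o(n^\kappa)$.

*First step: Second moments of the linear recursion.* Define

$$Z_N=0,\qquad Z_{n+1}=(I-a_nA)Z_n+a_nn^\gamma V_n\quad(n\ge N).$$

Then $Z_n=\sum_{N\le k<n}M_{nk}V_k$ with nonrandom matrices $M_{nk}$. The numbers $\mu_n=\sum_k\|M_{nk}\|^2$ satisfy $\mu_N=0$ and

$$\mu_{n+1}\le(1-\lambda a_n)\mu_n+a_ns_n^2 .$$

If $\mu_n\le2s_n^2/\lambda$, then (7.4) gives $\mu_{n+1}\le(2/\lambda)(1-\lambda a_n/2)s_n^2\le2s_{n+1}^2/\lambda$. By induction and (2.1),

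$$E\|Z_n\|^2\le Cs_n^2. \tag{7.5}$$

*Second step: Weighted sums of the linear recursion.* The definition of $Z_{k+1}$ says that $k^\delta AZ_k=k^{\delta+\gamma}V_k+q_k(Z_k-Z_{k+1})$. Summation by parts yields

$$A\sum_{k=N}^nk^\delta Z_k-\sum_{k=N}^nk^{\delta+\gamma}V_k=\sum_{k=N}^n(q_k-q_{k-1})Z_k-q_nZ_{n+1}. \tag{7.6}$$

Now $q_ks_k=k^\kappa/\sqrt{ka_k}=o(k^\kappa)$. By (7.5), the expected norm of the right-hand side of (7.6) is at most

$$C\sum_{k=N}^n\frac{q_ks_k}{k}+Cq_ns_n=o(n^\kappa).$$

*Third step: Pathwise comparison.* Put $L_n=Z_n+r_nA^{-1}T$ and $D_n=U_n-L_n$. Then $E\|L_n\|^2\le Cs_n^2$, and (7.2) gives

$$D_{n+1}=(I-a_nA)D_n+a_nR_n+(r_n-r_{n+1})A^{-1}T .$$

The last term is nonrandom and is $O(r_n/n)=o(a_nr_n)$. Since $\|U_n\|\le2\max\{\|D_n\|,\|L_n\|\}$, we have

$$\|U_n\|^{1+\tau}\le2\|U_n\|^\tau\|D_n\|+4\|L_n\|^{1+\tau}.$$

Almost surely there is an index $\nu\ge N$ from which on both (7.3) and $2K\|U_n\|^\tau\le\lambda/4$ hold. For $n\ge\nu$ we obtain

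$$\|D_{n+1}\|\le\Big(1-\frac{3\lambda}4a_n\Big)\|D_n\|+a_n\eta_n,\qquad\eta_n=4K\|L_n\|^{1+\tau}+\varepsilon_n'r_n, \tag{7.7}$$

with nonrandom $0\le\varepsilon_n'\to0$. Multiply (7.7) by $q_n$ and use the last inequality in (7.4):

$$\frac\lambda2n^\delta\|D_n\|\le q_{n-1}\|D_n\|-q_n\|D_{n+1}\|+n^\delta\eta_n\qquad(n\ge\nu).$$

The first two terms on the right telescope. Hence, almost surely, for all $n\ge N$,

$$\frac\lambda2\sum_{k=N}^nk^\delta\|D_k\|\le\Gamma+\sum_{k=N}^nk^\delta\eta_k, \tag{7.8}$$

where

$$\Gamma=q_{\nu-1}\|D_\nu\|+\frac\lambda2\sum_{N\le k<\nu}k^\delta\|D_k\|$$

is finite and does not depend on $n$.

Since $1+\tau\le2$, we have $E\eta_k\le Cs_k^{1+\tau}+o(r_k)=o(r_k)$ by (7.1). So the last sum in (7.8) has expectation $o(n^\kappa)$, while $n^{-\kappa}\Gamma\to0$ a.s. It follows that $n^{-\kappa}\sum_{k=N}^nk^\delta D_k=o_P(1)$.

Insert $U_k=Z_k+r_kA^{-1}T+D_k$ and use the second step. The terms with $k<N$ vanish after division by $n^\kappa$, and we get

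$$n^{-\kappa}\sum_{k=1}^nk^\delta U_k=A^{-1}\Big(n^{-\kappa}\sum_{k=1}^nk^{\delta+\gamma}V_k+\frac T\kappa\Big)+o_P(1). \tag{7.9}$$

*Fourth step: The normal limit.* For a function $\psi$ on $(0,1]$ write $J_n(\psi)=n^{-1/2}\sum_{k\le n}\psi(k/n)V_k$. The normalized sum on the right of (7.9) is $J_n(\varphi)$, where $\varphi(t)=t^{\kappa-1/2}$ and $\int_0^1\varphi^2=1/(2\kappa)$.

Let $\psi$ be a left-continuous step function. Then $J_n(\psi)$ is a fixed linear combination of values of the partial sum process, so it converges in distribution to $N(0,\Sigma\int_0^1\psi^2)$. By (2.1),

$$E\|J_n(\varphi)-J_n(\psi)\|^2\le\frac Cn\sum_{k\le n}(\varphi-\psi)^2(k/n)\longrightarrow C\int_0^1(\varphi-\psi)^2 .$$

The Riemann sums converge because $\varphi^2$, $\varphi\psi$ and $\psi^2$ are integrable and piecewise monotone. The characteristic functions of $J_n(\varphi)$ and $J_n(\psi)$ at a point $y$ differ by at most $\|y\|\,E\|J_n(\varphi)-J_n(\psi)\|$. Letting first $n\to\infty$ and then $\psi\to\varphi$ in $L^2(0,1)$, we conclude that

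$$J_n(\varphi)\xrightarrow{\mathcal D}N\big(0,\Sigma/(2\kappa)\big). \tag{7.10}$$

Finally, the weights in (1.2) need not sum to one. But $\delta>-1$ and $\kappa>\max\{0,\delta\}$, so

$$(1+\delta)\sum_{k\le n}k^\delta-n^{1+\delta}=O(1+n^\delta)=o(n^\kappa).$$

Since $n^{1+\delta}r_n=n^\kappa$, this gives

$$r_n^{-1}\big(\widetilde X_{n,\delta}-\vartheta\big)=(1+\delta)\,n^{-\kappa}\sum_{k=1}^nk^\delta U_k+o(1).$$

The lemma now follows from (7.9) and (7.10). $\square$
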